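# A Dichotomy for Distance-$d$ Admission Control under Node-Based Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under primary interference, nodes that see the demands within $d$ hops can perform admission control within a factor $(2d+3)/(2d+2)$ of optimal. This paper determines how far that theorem extends among node-based interference models, in which each node has its own list of the sets of incident links that it can serve at once. Network graphs are arbitrary, algorithms are deterministic, and ordinary single-radio nodes are always permitted. There are exactly two cases. If every node type is a matroid with no minor isomorphic to the cycle matroid of $K_4$ minus an edge, the optimal factor is exactly $(2d+3)/(2d+2)$. Otherwise it is bounded away from $1$ uniformly in $d$, and on $n$-node networks it is $1+\Theta(\log n/d)$ for $d$ between a constant multiple of $\log n$ and $\sqrt n$. Three suitably arranged radios per node already force a factor of at least $21/20$ at every radius. When all matroid types are permitted, the optimal factor is exactly $3/2$ at every radius, so no amount of local information improves on radius $0$.

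**Index terms:** wireless ad hoc networks, distributed algorithms, admission control, lower bounds, hypergraph interference, multi-radio nodes, matroids, matching polytope

## 1. Introduction

A network that guarantees bandwidth to its links must refuse demands that it cannot schedule. Without a central controller, each node has to make this decision from the demands near it. The nodes must then keep a safety margin against what they cannot see, and this margin is the price of decentralization.

Ganesan [1] analyzed this price for primary interference, where a node serves one link at a time. If the demands in every ball of radius $d$ can be scheduled in time $(2d+2)/(2d+3)$, then all demands can be scheduled in unit time. The margin therefore tends to zero at a rate that does not depend on the network. Ganesan proposed extending the result to hypergraph interference, and gave the example of three links of which any two can be active together.

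Constraints of this kind arise when a node has several radios. The present paper considers all hypergraph models in which the links of each minimal forbidden set share a node, and finds the exact boundary of the theorem among them. The factor $(2d+3)/(2d+2)$ survives unchanged for a large class, which includes the two-out-of-three constraint at a node. Outside that class, no distance-$d$ algorithm has a factor tending to $1$.

For primary interference, the loss is caused by odd cycles too long to fit in a ball. The examples given here show a second cause. A short odd cycle can borrow a spare radio from any of several nodes. In a locally tree-like network, every ball can pass this burden outward, although the whole network has too few spare radios.

### 1.1 Model and Problem Formulation

A *node type* is a finite set of ports together with a family of *allowed* sets of ports. The family contains all singletons and is closed under taking subsets. A *single-radio* node allows only sets of size at most one.

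Let $\mathcal T$ be a set of node types. A *network over $\mathcal T$* is a simple graph $G=(V,L)$ in which every node is single-radio or has a type in $\mathcal T$. The set $\delta(v)$ of links at node $v$ is assigned injectively to the ports of $v$, and some ports may be unused. A set $I\subseteq L$ is *admissible* if $I\cap\delta(v)$ is allowed at every $v$. Primary interference is the case $\mathcal T=\emptyset$.

A schedule assigns nonnegative durations to admissible sets. For a demand vector $\tau\in\mathbb R_{\ge0}^L$, let $T^*(\tau)$ be the least total duration of a schedule in which each link $\ell$ is active for time at least $\tau(\ell)$. The vector $\tau$ is *feasible* if $T^*(\tau)\le1$. The feasible vectors form the *capacity region* $P$, which is the convex hull of the characteristic vectors of the admissible sets.

For $d\ge1$, let $G_{v,d}$ be the subgraph induced by the nodes within distance $d$ of $v$. Let $G_{v,0}$ consist of the links at $v$. Write $\tau_{v,d}$ for the vector that agrees with $\tau$ on $G_{v,d}$ and is zero elsewhere, and put
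$$T_d^*(\tau)=\max_{v\in V}T^*(\tau_{v,d}).$$

In a *distance-$d$ algorithm*, each node $v$ accepts or rejects as a deterministic function of $\tau_{v,d}$. This function is arbitrary and may depend on the entire network. The vector $\tau$ is *admitted* if all nodes accept, and only feasible vectors may be admitted. The algorithm has *factor* $\alpha$ if it admits $\tau/\alpha$ for every feasible $\tau$. Define
$$\beta_{\mathcal T}(d)=\sup_{G,\ \tau\ne0}\frac{T^*(\tau)}{T_d^*(\tau)},$$
where $G$ ranges over the networks over $\mathcal T$. Let $\beta_{\mathcal T}(d,n)$ be the same supremum over networks with at most $n$ nodes. Lemma 2 shows that these are the best factors achievable by distance-$d$ algorithms.

A type is a *matroid type* if its allowed sets are the independent sets of a matroid. Matroid terminology follows [22].

**Example 1.** Suppose that a node has several radios, that each radio reaches certain ports, and that each active link needs a radio of its own. The allowed sets then form a transversal matroid.

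In particular, take ports $p,p',q,q',z$ and three radios. The first reaches $p$ and $p'$, the second reaches $q$ and $q'$, and the third reaches all five ports. The minimal forbidden sets are
$$\{p,p',z\},\qquad \{q,q',z\},\qquad \{p,p',q,q'\}.$$
This is the cycle matroid of $K_4$ minus an edge, and it is called the *diamond*. A matroid is *diamond-free* if it has no minor isomorphic to the diamond. ∎

### 1.2 Summary of Results

1. *The extent of the factor $(2d+3)/(2d+2)$.* If every type in $\mathcal T$ is a diamond-free matroid, then $\beta_{\mathcal T}(d)=(2d+3)/(2d+2)$ for all $d\ge0$ (Theorem 6). This covers nodes with any number of interchangeable radios, nodes with at most two radios, and all laminar capacity constraints. The proof rests on a complete linear description of the capacity region (Theorem 5).

2. *A lower bound for every other model.* If some type in $\mathcal T$ is not a diamond-free matroid, and its largest allowed set has size $r$, then $\beta_{\mathcal T}(d)\ge1+1/(40r)$ for all $d$. For the diamond itself the bound is $21/20$ (Theorem 10).

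3. *The tradeoff in the second case.* For such $\mathcal T$, one has $\beta_{\mathcal T}(d,n)=1+\Theta(\log n/d)$ when $d$ lies between a constant multiple of $\log n$ and $\sqrt n$ (Theorem 11).

4. *Matroid types for which local information is useless.* If $\mathcal T$ consists of all matroid types, or of all the multi-radio types of Example 1, then $\beta_{\mathcal T}(d)=3/2$ for all $d\ge0$ (Theorem 12).

Section 2 reviews earlier work. Section 3 treats diamond-free matroids, Section 4 proves the lower bounds, and Section 5 states what remains open.

## 2. Related Work

For primary interference, the capacity region is the matching polytope of Edmonds [6], as used by Hajek and Sasaki [5]. Shannon's edge-coloring bound [4] gives the factor $3/2$ at radius $0$, and [1] gives $(2d+3)/(2d+2)$ at radius $d$. Later work of Ganesan analyzes row-type sufficient conditions for hypergraph interference [2] and a radius-1 algorithm for 2-hop interference [3]. Capacity regions of multi-radio and sectorized networks are studied in [14, 15].

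When all types are matroids, the admissible sets form a *matchoid*, a structure closely related to matroid parity. Kaparis, Letchford and Mourtos [9] showed that the parity polytope of a laminar matroid is affinely congruent to a perfect $b$-matching polytope. Lemma 4 is a version of this laminar case, derived from the theorem of Edmonds and Johnson [7].

Fife and Oxley [10] characterized laminar matroids by an infinite list $Y_3,Y_4,\dots$ of excluded minors, where $Y_3$ is the diamond. Theorem 5 shows that only $Y_3$ needs to be excluded for odd-set inequalities to describe the capacity region. It thus covers nonlaminar matroids such as $Y_4,Y_5,\dots$. A related min–max formula for maximum cardinality, under a condition on double circuits, is due to Makai, Pap and Szabó [11]. The upper bound $3/2$ in Theorem 12 is a standard consequence of half-integrality (cf. [12, 13]); the new part of that theorem is the lower bound.

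Graphs of large girth are a classical source of locality lower bounds [16]. Subdividing edges to obtain bounds of order $\log n/\varepsilon$ is also a known device [17, 18]. The gadgets of Section 4 apply these ideas to admission control.

## 3. Diamond-Free Matroid Types

### 3.1 Preliminaries

The first lemma holds for every $\mathcal T$. It is the usual indistinguishability argument.

**Lemma 2.** *If a distance-$d$ algorithm has factor $\alpha$ on $G$, then $T^*(\tau)\le\alpha T_d^*(\tau)$ for all $\tau$. Conversely, if this inequality holds for all $\tau$, then the rule "$v$ accepts if and only if $T^*(\tau_{v,d})\le1/\alpha$" is a distance-$d$ algorithm with factor $\alpha$.*

*Proof:* Scale $\tau$ so that $T_d^*(\tau)=1$. Each $\tau_{v,d}$ is feasible, so $v$ accepts $\tau_{v,d}/\alpha$. Node $v$ cannot distinguish this vector from $\tau/\alpha$. Hence $\tau/\alpha$ is admitted, and so it is feasible.

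Conversely, the stated rule admits only feasible vectors by hypothesis. It has factor $\alpha$ because $T_d^*\le T^*$. ∎

Two sets *cross* if they intersect and neither contains the other. A flat of a matroid is *connected* if it is nonempty and the restriction to it is connected. Diamond-freeness is used only through the next lemma.

**Lemma 3.** *Let $F$ and $H$ be crossing connected flats of a loopless diamond-free matroid with rank function $r$. Then*
$$r(F)+r(H)\ge r(F\cap H)+r(F\cup H)+1.$$

*Proof:* Otherwise submodularity holds with equality. Extend a basis $I_0$ of $F\cap H$ to bases $I_F$ of $F$ and $I_H$ of $H$. The set $F\cap H$ is a nonempty flat properly contained in both $F$ and $H$. Hence $I_F$ and $I_H$ cross, and their intersection is $I_0$. The set $I=I_F\cup I_H$ spans $F\cup H$ and has size $r(F\cup H)$, so it is independent.

For $x\in(F\cup H)\setminus I$, let $N(x)$ be the subset of $I$ for which $N(x)\cup\{x\}$ is a circuit. If $x\in F$, then $N(x)\subseteq I_F$, and similarly for $H$.

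Suppose that no two of the sets $N(x)$ cross. Since $F$ is connected and has at least two elements, $F\setminus I_F$ is nonempty. Let $N$ be maximal among the sets $N(x)$ with $x\in F\setminus I_F$. Each of these sets lies in $N$ or in $I_F\setminus N$, so every element of $F$ is spanned by $N$ or by $I_F\setminus N$. Connectedness of $F$ forces $N=I_F$. In the same way, $I_H$ is one of the sets $N(x)$. This is a contradiction, since $I_F$ and $I_H$ cross.

Thus some $N(x)$ and $N(x')$ cross. Choose
$$p\in N(x)\setminus N(x'),\qquad z\in N(x)\cap N(x'),\qquad q\in N(x')\setminus N(x).$$
Contract $I\setminus\{p,q,z\}$ and restrict to $\{p,x,q,x',z\}$. The resulting minor has rank $3$, and its circuits $\{p,x,z\}$ and $\{q,x',z\}$ span different lines. It is the diamond, a contradiction. ∎

Suppose now that every node $v$ carries a matroid on $\delta(v)$, with rank function $r_v$. These matroids are loopless. A *row* is an inequality of one of two kinds:

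- the *flat row* $(v,F)$, namely $y(F)\le r_v(F)$, where $F$ is a connected flat at $v$;
- the *sign row* $-y(\ell)\le0$, where $\ell\in L$.

Here $y(F)=\sum_{\ell\in F}y(\ell)$. The components of a flat are connected flats whose ranks add up to its rank. Hence the rows imply $y(A)\le r_v(A)$ for every $A\subseteq\delta(v)$, and their integer solutions are exactly the admissible sets. Two rows *cross* if they are flat rows of the same node and their flats cross.

A *bundle* $B$ is a finite multiset of rows, and the sum of its rows is written $a_B\cdot y\le b_B$. The vector $a_B$ is its *normal*. The bundle is *odd* if all entries of $a_B$ are even and $b_B$ is odd. Every integer solution of the rows of an odd bundle satisfies its *cut*
$$a_B\cdot y\le b_B-1.$$

Deleting two copies of a row from an odd bundle gives a cut that, together with that row, implies the original cut. It therefore suffices to consider bundles without repeated rows. Their cuts have the form
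$$\sum_{\ell\in L}\Big\lfloor \frac{m(\ell)}2\Big\rfloor\,y(\ell)\le\Big\lfloor \frac b2\Big\rfloor. \tag{1}$$
Here $\mathcal W$ is a set of flat rows, $m(\ell)$ is the number of rows of $\mathcal W$ whose flat contains $\ell$, and $b$ is the sum of the ranks in $\mathcal W$. Inequality (1) is valid for $P$ whether $b$ is odd or even.

**Lemma 4.** *Let $\mathcal L$ be a set of rows that includes all sign rows and has no crossing pair. Let $Q(\mathcal L)$ be the polyhedron defined by these rows and by the cuts of the odd bundles formed from them. Then every vertex of $Q(\mathcal L)$ is integral.*

*Proof:* The following theorem of Edmonds and Johnson is used ([7]; see also [8, Chapter 36]). Consider an integer system $Ax=b$ in which the absolute values in each column of $A$ sum to at most $2$. For a set $U$ of its equations, let $J(U)$ be the set of variables whose total coefficient in $U$ is odd. Then the convex hull of the nonnegative integer solutions is defined by $Ax=b$, $x\ge0$, and the inequalities $x(J(U))\ge1$ for all $U$ with odd total right-hand side.

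Write each flat row of $\mathcal L$ as an equation with its own nonnegative slack variable. At each node, the flats of $\mathcal L$ form a forest under inclusion. From each equation subtract the original equations of its children. This gives an equivalent system with coefficients $0,\pm1$. Each link variable occurs at most once for each of its two ends, and each slack variable occurs at most twice. So the theorem applies.

Modulo $2$, a sum of the new equations is the sum of the original equations for some set $\mathcal W$ of flat rows. The corresponding inequality says that the slacks of $\mathcal W$ and the values $y(\ell)$ with $m(\ell)$ odd total at least $1$. This is (1) with $b$ odd. Hence $Q(\mathcal L)$ is the convex hull of its integer points. ∎

### 3.2 The Capacity Region

**Theorem 5.** *If every node type is a diamond-free matroid, then $P$ is defined by the rows and the cuts.*

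*Proof:* Let $Q$ be the polytope defined by the rows and cuts, so that $P\subseteq Q$. It suffices to show that an arbitrary vertex $y$ of $Q$ is integral. This is done by finding a set $\mathcal L$ as in Lemma 4 for which $y$ is a vertex of $Q(\mathcal L)$.

The *slack* of a bundle $B$ is $b_B-a_B\cdot y\ge0$. Call a row *tight* if its slack is $0$, and call an odd bundle *critical* if its slack is $1$. Since $y$ is a vertex, the normals of the tight rows and the critical bundles span $\mathbb R^L$. Let $Z$ be the span of the normals of the tight rows.

*Step 1: uncrossing.* Suppose that a bundle contains crossing rows $(v,F)$ and $(v,H)$. The closure $U$ of $F\cup H$ is a connected flat, because $F$ and $H$ are connected and intersect, and there are no loops. To *uncross* the two rows, replace them by

- the rows of the components of $F\cap H$,
- the row $(v,U)$, and
- the sign rows of the links in $U\setminus(F\cup H)$.

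The normal of the bundle is unchanged. By Lemma 3, its right-hand side, and hence its slack, falls by a positive integer.

It follows that no two tight rows cross. Since a bundle of slack $0$ consists of tight rows, it also follows that
$$\text{a bundle of slack $1$ with a crossing pair has its normal in } Z. \tag{2}$$

*Step 2: a maximal family.* Choose critical bundles $B_1,\dots,B_t$, with $t\ge0$ as large as possible, subject to two conditions:

- their normals are linearly independent modulo $Z$;
- the set $\mathcal L$ of all sign rows, all tight rows, and all rows of $B_1,\dots,B_t$ has no crossing pair.

Let $Z'$ be the span of $Z$ and these normals. If $Z'=\mathbb R^L$, then $y$ is a vertex of $Q(\mathcal L)$, and Lemma 4 finishes the proof. Suppose instead that some critical bundle has its normal outside $Z'$.

For a flat row $(v,H)$, let $h(H)$ be the smallest set containing $H$ among $\delta(v)$ and the flats of $\mathcal L$ at $v$. This is well defined, since the sets in question that contain $H$ form a chain. Put
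$$\mu(H)=|L|\,|h(H)|-|H|.$$
Thus $\mu$ decreases when $h(H)$ shrinks, and also when $H$ grows with $h(H)$ fixed.

For a bundle $B$, let $\Phi(B)$ be the sum of $(|L|+2)^{\mu(H)}$ over those rows $(v,H)$ of $B$, counted with multiplicity, that cross a row of $\mathcal L$. Among the critical bundles with normal outside $Z'$, choose $B$ with $\Phi(B)$ minimum.

*Step 3: $B$ crosses no row of $\mathcal L$.* Suppose that $(v,H)\in B$ crosses $(v,F)\in\mathcal L$. If $(v,F)$ were tight, adding it to $B$ and applying (2) would give $a_B\in Z$. So $(v,F)$ belongs to some $B_i$.

Take the multiset sum of $B$ and $B_i$, which has slack $2$, and uncross $(v,F)$ and $(v,H)$. Call the result $B'$. Its normal $a_B+a_{B_i}$ lies outside $Z'$, so its slack is not $0$. The slack has therefore fallen by exactly $1$. Hence $B'$ has slack $1$, an even normal, and the odd right-hand side $b_B+b_{B_i}-1$. So $B'$ is critical.

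The sets $F$ and $h(H)$ intersect and do not cross, and $H\not\subseteq F$. Therefore $F\subsetneq h(H)$. Each component $K$ of $F\cap H$ satisfies $h(K)\subseteq F$, so $\mu(K)<\mu(H)$. Since $h(H)$ is a flat, it contains the closure $U$ of $F\cup H$. Hence $h(U)=h(H)$ and $\mu(U)<\mu(H)$.

The rows inherited from $B_i$ cross no row of $\mathcal L$. Thus the term of $H$ in $\Phi$ has been replaced by at most $|L|+1$ terms with smaller exponents. This gives $\Phi(B')<\Phi(B)$, a contradiction.

By Step 3, no row of $B$ crosses a row of $\mathcal L$. By (2), no two rows of $B$ cross. So $B$ can be added to $B_1,\dots,B_t$, contrary to the choice of $t$. ∎

### 3.3 Performance Analysis

Put $\alpha_d=(2d+3)/(2d+2)$. The division into large and small odd sets in the next proof follows [1].

**Theorem 6.** *Let $d\ge0$, and suppose that every type in $\mathcal T$ is a diamond-free matroid. On every network over $\mathcal T$, the condition $T_d^*(\tau)\le1/\alpha_d$ implies that $\tau$ is feasible. Moreover, $\beta_{\mathcal T}(d)=\alpha_d$.*

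*Proof:* Single-radio nodes are diamond-free matroids, and leaving ports unused preserves this property. So Theorem 5 applies. Suppose that $T_d^*(\tau)\le1$. It is enough to show that $\tau/\alpha_d$ satisfies the rows and every inequality (1) with $b$ odd. The vector $\tau$ satisfies the rows, because $G_{v,d}$ contains all links at $v$.

If $b\ge2d+3$, summing the rows of $\mathcal W$ gives
$$\sum_\ell\lfloor m(\ell)/2\rfloor\,\tau(\ell)\le \frac b2\le\alpha_d\,\frac{b-1}2,$$
as required.

Now let $b\le2d+1$. It will be shown that $\tau$ itself satisfies (1), for $b$ of either parity. Let $W$ be the set of nodes occurring in $\mathcal W$. The left side of (1) splits over the components of $G[W]$, and the sum of the corresponding right sides is at most $\lfloor b/2\rfloor$. So $G[W]$ may be assumed connected.

Call a node *repeated* if it occurs in at least two rows of $\mathcal W$. Attach an auxiliary leaf to each repeated node of $G[W]$. Every row has rank at least $1$, so the resulting connected graph has at most $b\le2d+1$ vertices. It therefore has a vertex $v$ within distance $d$ of all the others. One may take $v\in W$, since moving from a leaf to its neighbor does not increase eccentricity.

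All nodes of $W$ are now within distance $d$ of $v$, and all repeated nodes are within distance $d-1$. A link with $m(\ell)\ge2$ has both ends in $W$ or has a repeated end. Hence every link with a nonzero coefficient in (1) lies in $G_{v,d}$. Since $\tau_{v,d}$ is feasible, $\tau$ satisfies (1). This proves $\beta_{\mathcal T}(d)\le\alpha_d$.

For the reverse inequality, take the example from [1]: a cycle of $2d+3$ single-radio nodes with all demands $1/2$. Every $G_{v,d}$ is a path, so $T_d^*=1$. At most $d+1$ links can be active at once, so $T^*\ge\alpha_d$. ∎

## 4. Lower Bounds for All Other Types

### 4.1 Preliminaries

The lower bounds on $T^*$ all come from the following fact. If $w\ge0$ and every admissible set has $w$-weight at most $K$, then
$$T^*(\tau)\ge \frac{w\cdot\tau}{K}. \tag{3}$$

A type that is not a diamond-free matroid has one of the following two properties.

**(A)** It is a matroid with a diamond minor. Then there are ports $p,p',q,q',z$ and a set $C$ of other ports such that, for $X\subseteq\{p,p',q,q',z\}$, the set $C\cup X$ is allowed exactly when $X$ is independent in the diamond.

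**(B)** It is not a matroid. Then there are ports $p,q,z$ and a set $C$ of other ports such that $C\cup\{z\}$ and $C\cup\{p,q\}$ are allowed, while $C\cup\{z,p\}$ and $C\cup\{z,q\}$ are not.

Statement (B) is the standard fact that the augmentation axiom needs to be checked only for sets $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ [8, Theorem 39.1].

Fix such a type, call its nodes *special*, and put $c=|C|$. All other nodes below are single-radio. At every special node, each port of $C$ is joined to a new leaf by a link of demand $1$. These links are called *anchors*.

Fix $d\ge0$ and an odd integer $k\ge1$. Let $\Gamma$ be a cubic graph of girth at least $2d/k+4$, with $N$ vertices and $M=3N/2$ edges. By Erdős and Sachs [20], for every $g\ge3$ there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices.

**Construction 7 (case A).** Create one special node for each edge of $\Gamma$. For each vertex $x$ of $\Gamma$, join the three special nodes of the edges at $x$ pairwise by paths of $k$ links. These paths form an odd cycle $Z_x$ of length $3k$.

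Each special node lies on two such cycles. One cycle uses its ports $p,p'$, and the other uses its ports $q,q'$. Its port $z$ is joined to a new leaf. Cycle links have demand $1/2$, and $z$-links have demand $3/4$.

The *piece* of $x$ consists of $Z_x$ together with the $z$-links and anchors at its three special nodes. ∎

**Construction 8 (case B).** First choose lengths $k_{xy}\in\{k,k+1\}$, for $xy\in E(\Gamma)$, so that every map $\sigma:V(\Gamma)\to\{0,1\}$ violates at least $M/20$ of the congruences
$$\sigma(x)+\sigma(y)\equiv k_{xy}+1\pmod 2. \tag{4}$$
Such lengths exist by counting. There are $2^{2M/3}$ maps $\sigma$, and by the binary entropy bound a Hamming ball of radius $M/20$ in $\{0,1\}^M$ has fewer than $2^{0.29M}$ points. These balls cannot cover all $2^M$ choices of right-hand sides.

For each vertex $x$ of $\Gamma$, create a special node $u_x$ and a single-radio node $s_x$. Join them by a link $z_x$ that uses port $z$ of $u_x$. There are now three attachment points for $x$: port $p$ of $u_x$, port $q$ of $u_x$, and the node $s_x$. For each edge $xy$ of $\Gamma$, join an attachment point of $x$ to one of $y$ by a path of $k_{xy}$ links, using every attachment point once. All links other than anchors have demand $1/2$.

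The *piece* of $x$ consists of $z_x$, the anchors at $u_x$, and the three paths attached to $x$. ∎

In Construction 8, let $J$ be the graph whose vertices are the non-anchor links, with the following edges. For each $xy\in E(\Gamma)$, the link $z_x$, the links of the path for $xy$ in order, and the link $z_y$ form a path in $J$. Thus $J$ is a subdivision of $\Gamma$ in which $xy$ has become a path with $k_{xy}+1$ edges. A set containing all anchors is admissible exactly when its other links are independent in $J$.

### 4.2 Performance Analysis

**Lemma 9.** *In both constructions, $T_d^*(\tau)\le1$.*

*Proof:* Let $v$ be a node of the piece of $x_0$. Suppose that a link belongs only to pieces at distance at least $j$ from $x_0$ in $\Gamma$. A walk from $v$ to an end of this link must traverse at least $j-1$ of the connecting paths, each of which has at least $k$ links.

Hence $G_{v,d}$ lies in the union of the pieces of $X$, where $X$ is the ball of radius $\lfloor d/k\rfloor+1$ about $x_0$ in $\Gamma$. By the girth assumption, $X$ induces a tree. It suffices to schedule this union in unit time. Its anchors are kept active throughout.

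In Construction 8, the remaining links of the union induce a forest in $J$. Activate each of its two color classes for time $1/2$.

In Construction 7, root the tree at $x_0$. Each $x\in X$ selects two of its three edges in $\Gamma$, avoiding the edge to its parent. No edge is selected twice. The two special nodes selected by $x$ divide $Z_x$ into two arcs.

Use four slots of duration $1/4$. Along one arc, assign the slot sets $\{1,2\}$ and $\{3,4\}$ alternately. Along the other, assign $\{2,3\}$ and $\{1,4\}$ alternately. Two consecutive links of $Z_x$ then share exactly one slot if they meet at a node selected by $x$, and no slot otherwise.

So each special node has at most one slot in which a pair $\{p,p'\}$ or $\{q,q'\}$ is fully active, and it never has both pairs fully active. Give its $z$-link three slots in which neither pair is fully active. The set of links in each slot is admissible, and all demands are met. ∎

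**Theorem 10.** *In both constructions,*
$$\frac{T^*(\tau)}{T_d^*(\tau)}\ge1+\frac1{20(k+2c+2)}. \tag{5}$$
*Consequently, if $\mathcal T$ contains a type that is not a diamond-free matroid, and the largest allowed set of that type has size $r$, then $\beta_{\mathcal T}(d)\ge1+1/(40r)$ for all $d\ge0$. If $\mathcal T$ contains the diamond, then $\beta_{\mathcal T}(d)\ge21/20$ for all $d\ge0$.*

*Proof:* By Lemma 9, it suffices to bound $T^*(\tau)$ from below. Let $I$ be an admissible set.

*Construction 7.* Give weight $2$ to the anchors and weight $1$ to all other links. Let $t_x$ be the number of nodes of $Z_x$ at which both links of $Z_x$ belong to $I$. These nodes are special. Counting ends of links gives $2|I\cap Z_x|\le3k+t_x$. Since $3k$ is odd,
$$|I\cap Z_x|\le\frac{3k-1}2+t_x.$$

At a special node, count how many of the three sets $\{p,p'\}$, $\{q,q'\}$, $\{z\}$ are fully active. The count is at most $1$ if all $c$ anchors there are active, and it is at most $3$ in any case. So the count plus twice the number of active anchors is at most $1+2c$. Summing over the cycles and the special nodes gives
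$$w(I)\le N\,\frac{3k-1}2+M(1+2c)=\frac N8\,(12k+24c+8).$$
On the other hand,
$$w\cdot\tau=N\,\frac{3k}2+M\Big(\frac34+2c\Big)=\frac N8\,(12k+24c+9).$$
By (3),
$$T^*(\tau)\ge1+\frac1{12k+24c+8}.$$
This implies (5). For $k=1$ and $c=0$, the right side is $21/20$.

*Construction 8.* Give weight $3$ to the anchors, and give every other link its degree in $J$ as its weight. Then
$$S:=w\cdot\tau=|E(J)|+3cN\le(k+2c+2)M.$$

If $I$ misses an anchor at $u_x$, remove $z_x$ from $I$ (if present) and add all anchors at $u_x$. The set remains admissible because $C\cup\{p,q\}$ is allowed. Its weight does not decrease, because $z_x$ has weight $3$. So it may be assumed that $I$ contains all anchors. The remaining links of $I$ form an independent set $I'$ of $J$, and their weight is the number of edges of $J$ that they cover.

Put $\sigma(x)=1$ if $z_x\in I'$, and $\sigma(x)=0$ otherwise. If $I'$ covers every edge of the path from $z_x$ to $z_y$, then membership in $I'$ alternates along that path, so (4) holds for $xy$. Hence at least $M/20$ edges of $J$ are uncovered, and $w(I)\le S-M/20$. Now (3) gives $T^*(\tau)\ge1+M/(20S)$, which implies (5).

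Finally, take $k=1$. In both cases $c\le r-2$, so $20(k+2c+2)<40r$. ∎

The upper bound in Theorem 6 used diamond-freeness only through the conclusion of Theorem 5. Hence Theorem 5 is also best possible: for every matroid type with a diamond minor, there is a network over that type whose capacity region is not defined by the rows and cuts.

### 4.3 Tradeoff Between Radius and Network Size

**Theorem 11.** *There is an absolute constant $\gamma$ with the following property. Suppose that some type in $\mathcal T$ is not a diamond-free matroid. Then there is $\eta>0$ such that, for all sufficiently large $n$ and all $d$ with $\gamma\log n\le d\le\sqrt n$,*
$$1+\eta\,\frac{\log n}d\ \le\ \beta_{\mathcal T}(d,n)\ \le\ 1+\gamma\,\frac{\log n}d.$$

*Proof:* For the lower bound, put $g=\lfloor(\log_2n)/4\rfloor$, and let $k$ be the least odd integer with $k\ge2d/(g-4)$. Then $g\ge2d/k+4$, so $\Gamma$ can be chosen with $N\le2n^{1/4}$ vertices. Either construction has at most $(3k+2c+2)N$ nodes, which is at most $n$ for large $n$. Since $k+2c+2=O(d/\log n)$, the bound follows from (5).

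The upper bound uses a standard decomposition theorem [19]. There is an absolute constant $\gamma_0$ such that every graph with at most $n$ nodes has a random partition of its nodes with two properties. Each part lies in a ball of radius $d$, and each link joins different parts with probability at most $\theta=\gamma_0(\log n)/d$.

Suppose that $T_d^*(\tau)\le1$. The demands inside each part are feasible. Since interference is node-based, all parts can be scheduled concurrently. Averaging over the partition shows that $(1-\theta)\tau$ is feasible. With $\gamma=2\gamma_0$ one has $\theta\le1/2$, and so $T^*(\tau)\le1+2\theta$. ∎

### 4.4 Matroid Types for Which No Radius Helps

Let $S_s$ be the type with $s$ disjoint pairs of ports, in which a set is allowed if it contains at most one complete pair. It describes a node with $s$ sector radios, each reaching two links, and one spare radio reaching all links.

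**Theorem 12.** *Let $d\ge0$. If $S_s\in\mathcal T$ for some $s\ge2$, then $\beta_{\mathcal T}(d)\ge3s/(2s+6)$. If all types in $\mathcal T$ are matroids, then $\beta_{\mathcal T}(d)\le3/2$. In particular, $\beta_{\mathcal T}(d)=3/2$ for every set $\mathcal T$ of matroid types that contains all the $S_s$.*

*Proof:* *Lower bound.* By [21], there is a bipartite graph of girth greater than $4d+4$ in which all vertices on one side have degree $s$ and all vertices on the other side have degree $3$. Let the first side be the node set $V$. Replace each vertex of the second side by a triangle on its three neighbors. Give every node the type $S_s$, pairing the two links that belong to the same triangle. Let all demands be $1/2$.

Fix a node $v$. The ball of radius $2d+2$ about $v$ in the bipartite graph is a tree. Root it at $v$. Each triangle in this tree has one parent node and two child nodes, and these triangles contain all links of $G_{v,d}$.

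In each of these triangles choose one child. Activate the two links at that child for the first half of the time, and the third link for the second half. A node has a fully active pair only in its parent triangle, so both sets are admissible. Hence $T_d^*(\tau)\le1$.

In any admissible set, a triangle with $j$ active links accounts for at least $j-1$ fully active pairs, and each node has at most one such pair. There are $s|V|/3$ triangles, so at most $s|V|/3+|V|$ links are active. The total demand is $s|V|/2$. By (3), $T^*(\tau)\ge3s/(2s+6)$.

*Upper bound.* If $T_d^*(\tau)\le1$, then $\tau$ lies in the polytope defined by $y\ge0$ and $y(A)\le r_v(A)$ for all $v$ and all $A\subseteq\delta(v)$. It suffices to show that $\tfrac23y$ is feasible for each vertex $y$ of this polytope.

At each node $v$, choose a maximal chain $\emptyset=A_0\subset A_1\subset\dots\subset A_j$ of sets with $y(A_i)=r_v(A_i)$. The sets with this equality are closed under union and intersection, so the characteristic vectors of the chain span those of all of them. Call the differences $A_i\setminus A_{i-1}$ *blocks*.

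Since $y$ is a vertex, the block sums determine its fractional coordinates uniquely once its integral coordinates are fixed. So the number of blocks containing a fractional link is at least the number of fractional links. Each block sum is an integer, so each such block contains at least two fractional links. Each link lies in at most two blocks. Equality must therefore hold throughout.

It follows that the fractional links form disjoint cycles whose vertices are blocks, and that consecutive values on a cycle sum to $1$. By uniqueness, these cycles are odd and all their values are $1/2$. No cycle has length $1$, because the two blocks of a link belong to different nodes.

Take all links with $y(\ell)=1$, together with a uniformly random maximum matching of each cycle. Each fractional link is taken with probability at least $1/3$.

To check admissibility at $v$, put $A_{j+1}=\delta(v)$, and let $X_i$ be the set of links taken in $A_i\setminus A_{i-1}$, for $1\le i\le j+1$. Each $X_i$ contains at most one fractional link, so
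$$r_v(A_{i-1}\cup X_i)-r_v(A_{i-1})\ge y(X_i)\ge|X_i|-\tfrac12.$$
The left side is an integer, so $X_i$ is independent after contracting $A_{i-1}$. Hence the union of the $X_i$ is independent. Thus $\tfrac23y$ is feasible. ∎

## 5. Concluding Remarks

For node-based interference with single-radio nodes permitted, the factor $(2d+3)/(2d+2)$ of [1] is the only possible optimal tradeoff that tends to $1$ independently of the size of the network. It holds exactly when all node types are diamond-free matroids.

Three matters are not settled here. First, the exact limit of $\beta_{\mathcal T}(d)$ is not determined for individual types outside this class; for the diamond it lies between $21/20$ and $3/2$. Second, the lower bounds of Section 4 are built from graphs of large girth, and they are not claimed for geometric networks. Third, only the information available to a node has been restricted. The time needed to compute $T^*(\tau_{v,d})$ for diamond-free matroids given by an independence oracle has not been analyzed.
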